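\documentclass[journal,comsoc]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Service Rates of Distributed Storage Allocations\\ by Counting Recovery Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coded file is stored on a set of nodes, and a user reaches a random subset
of them. Peng, Noori, and Soljanin compared quasi-uniform allocations of such
a file under fixed-size and probabilistic access. For small files (exponential
service), they showed that minimal spreading maximizes the service rate. For
large files (scaled or shifted exponential service), they gave four sufficient
conditions for it to be optimal and four for it not to be. We give a short
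proof of these ten statements that evaluates no binomial or hypergeometric
sum. The small file result needs only the mean amount of accessed data. The
eight large file conditions follow from one two-sided bound on the service
rate, obtained by counting the accessed recovery sets. We also extend the
small file result to arbitrary allocations. For scaled exponential service, we
show that minimal spreading is the worst feasible quasi-uniform allocation
whenever the mean amount of accessed data is at least the file size.
\end{abstract}

\begin{IEEEkeywords}
Distributed storage, service rate, minimal spreading, recovery sets, erasure
codes.
\end{IEEEkeywords}

\section{Introduction}

A distributed storage system (DSS) with room for $m$ copies of a file can use
that room in many ways. It can keep $m$ full replicas, which is known as
\emph{minimal spreading}, or it can place smaller coded pieces on more nodes.
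Smaller pieces may be quicker to send, but the user must reach, and wait for,
more of them.

Allocations were first compared by the \emph{probability of recovery}
\cite{sardari,leong12} and by the \emph{expected recovery delay}
\cite{leong11}. The \emph{service rate} reflects both failed access and delay.
Noori, Soljanin, and Ardakani \cite{noori} showed that minimal spreading
maximizes it among quasi-uniform allocations when service times are
exponential and do not depend on the amount of data sent (the \emph{small
file} model). Peng and Soljanin \cite{peng18} showed that this can fail when
they do depend on it (the \emph{large file} models). Peng, Noori, and Soljanin
\cite{pns} combined and extended these works. Their main result consists of
the small file theorem for two access models \cite[Theorems~1 and~2]{pns} and
eight sufficient conditions for large files \cite[Table~I]{pns}.

The proofs in \cite{peng18,pns} treat each pair of access and service models
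separately. They write the rate as a hypergeometric or binomial sum, estimate
the terms, and rearrange the binomial coefficients until Vandermonde's
convolution or the binomial theorem applies. We know of no later
simplification. Here we prove the same statements for both access models at
once. All we use about access is the probability that a given set of nodes is
reached.

Sec.~\ref{sec:model} describes the models. Sec.~\ref{sec:problem} states the
results and separates the new steps from the borrowed ones. Small files are
treated in Sec.~\ref{sec:small} and large files in Sec.~\ref{sec:large}.
Sec.~\ref{sec:con} lists questions that we leave open.

\section{System Model and Problem Formulation}
\label{sec:model}
All models in this section are those of \cite{pns}.

\subsection{Storage Model}
A maximum distance separable code turns a file of $k$ blocks into $mk$ blocks,
any $k$ of which determine the file. There are $N$ nodes, and $m\le N$ is a
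positive integer. An \emph{allocation} places $s_i$ blocks on node $i$, where
$\sum_i s_i=mk$. For a positive integer $\alpha\le N/m$, the \emph{$\alpha$
quasi-uniform allocation} places $k/\alpha$ blocks on each of $m\alpha$ nodes
and leaves the others empty. Any $\alpha$ nonempty nodes form a
\emph{recovery set}. Minimal spreading is the case $\alpha=1$.

\subsection{Data Access Models}
A request reaches a random set $\A$ of nodes. Under \emph{fixed-size access},
$\A$ is a uniformly chosen $r$-subset, where $1\le r\le N$. Under
\emph{probabilistic access}, each node is missed independently with
probability $p<1$. We call $\alpha$ \emph{feasible} if $\alpha\le N/m$ and,
under fixed-size access, also $\alpha\le r$. (When $p=1$ or $\alpha>r$, the
file is never recovered.)

For a feasible $\alpha$, any given $\alpha$ nodes all lie in $\A$ with
probability $\pi_\alpha=\rho_0\rho_1\cdots\rho_{\alpha-1}$, where
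\begin{equation}
\rho_i=\begin{cases}
(r-i)/(N-i) & \text{(fixed-size access)},\\
1-p & \text{(probabilistic access)}.
\end{cases}
\label{eq:rho}
\end{equation}
In both models, $\rho_0\ge\rho_1\ge\dots\ge\rho_{\alpha-1}>0$. Let $\varphi$
be the number of nonempty nodes in $\A$. By linearity of expectation,
\begin{equation}
\E[\varphi]=m\alpha\rho_0.
\label{eq:mean}
\end{equation}

\subsection{Download-time Models}
Each accessed node delivers its whole content after a constant time $a$ plus
an independent exponential time of mean $b$. For parameters $\mu>0$ and
$\Delta\ge0$, the three service models are
\[
(a,b)=\begin{cases}
(0,\,1/\mu) & \text{small file},\\
(0,\,1/(\alpha\mu)) & \text{large file, scaled exponential},\\
(\Delta/\alpha,\,1/\mu) & \text{large file, shifted exponential}.
\end{cases}
\]
The download ends when $\alpha$ nonempty nodes have delivered. While $i$
exponential times are still running, the next one ends after a mean time of
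$b/i$. For $\varphi\ge\alpha$, the mean download time is therefore
\begin{equation}
T_\alpha(\varphi)=a+b\sum_{i=\varphi-\alpha+1}^{\varphi}\frac1i .
\label{eq:T}
\end{equation}
Comparing each term with the smallest and the largest gives
\begin{equation}
a+\frac{b\alpha}{\varphi}\le T_\alpha(\varphi)\le
a+\frac{b\alpha}{\varphi-\alpha+1}.
\label{eq:Tb}
\end{equation}
Both bounds are equalities for $\alpha=1$ and strict for $\alpha\ge2$.

\subsection{DSS Performance Metric}
Put $R_\alpha(\varphi)=1/T_\alpha(\varphi)$ if $\varphi\ge\alpha$, and
$R_\alpha(\varphi)=0$ otherwise. The \emph{service rate} is
\[
\mu_s(\alpha)=\E[R_\alpha(\varphi)].
\]
The service rate of an arbitrary allocation is defined in the same way. It is
the average over $\A$ of the reciprocal of the mean time to receive $k$ blocks
from $\A$, where sets holding fewer than $k$ blocks contribute $0$.

\section{Problem Statement and Contributions}
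\label{sec:problem}
\begin{center}
\begin{small}
\begin{tabular}{rcl}
$m\alpha$ & -- & number of nonempty nodes\\
$\varphi$ & -- & number of accessed nonempty nodes\\
$\pi_\alpha$ & -- & probability of accessing $\alpha$ given nodes\\
$T_\alpha(\varphi)$ & -- & mean download time given $\varphi$\\
$M$ & -- & abbreviation for $m\alpha-\alpha+1$\\
$\delta$ & -- & abbreviation for $\Delta\mu$
\end{tabular}
\end{small}
\end{center}
The question is whether $\alpha=1$ maximizes $\mu_s(\alpha)$ over the feasible
$\alpha$. According to \cite{pns}, it always does for small files. For large
files, it does under the optimality conditions of Table~\ref{tab:main} and
does not under the non-optimality conditions. This table is
\cite[Table~I]{pns}, with the constants named and the range $\alpha\le N/m$ of
the model made explicit.

\begin{table*}[t]
\centering
\caption{Sufficient conditions for optimality and non-optimality of minimal
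spreading for large files}
\label{tab:main}
\begin{small}
\begin{tabular}{@{}lll@{}}
\toprule
& \textsc{Optimal} if, for every feasible $\alpha\ge2$,
& \textsc{Not optimal} if, for some feasible $\alpha\ge2$,\\
\midrule
\textbf{Fixed-size access}
& $r\le 1+(N-1)\,u_\alpha^{1/(\alpha-1)}$
& $r\ge \alpha-1+(N-\alpha+1)\,v_\alpha^{1/(\alpha-1)}$\\[2mm]
\textbf{Probabilistic access}
& $p\ge 1-u_\alpha^{1/(\alpha-1)}$
& $p\le 1-v_\alpha^{1/(\alpha-1)}$\\
\midrule
\textbf{Scaled exponential}
& $u_\alpha=\dfrac{1}{\alpha\binom{m\alpha-1}{\alpha-1}}$
& $v_\alpha=\dfrac{m}{M}$\\[4mm]
\textbf{Shifted exponential}
& $u_\alpha=\dfrac{\delta+\alpha}
   {\alpha(\delta m+1)\binom{m\alpha-1}{\alpha-1}}$
& $v_\alpha=\dfrac{m(\delta M+\alpha^2)}{\alpha(\delta+1)M}$\\[3mm]
\bottomrule
\end{tabular}
\end{small}
\end{table*}

Our contributions are as follows.
\begin{itemize}
\item We prove the result of \cite{pns}, with strict inequalities, in
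Theorems~\ref{th:small}, \ref{th:opt}, and~\ref{th:nonopt}. The new step is
Lemma~\ref{le:main}, which bounds the service rate using only the download
times from $\alpha$ nodes and from all $m\alpha$ nodes. Each column of
Table~\ref{tab:main} comes from dividing one of its two bounds by the other.
\item We give a second proof of small file optimality, which does not use
\eqref{eq:T} and covers arbitrary allocations (Theorem~\ref{th:all}).
\item For scaled exponential service, we put the optimality condition in
closed form and, for $m\ge2$, enlarge the non-optimality region
(Theorem~\ref{th:closed}).
\end{itemize}
The first item does not depend on the other two.

Formula \eqref{eq:T} is classical, and the bounds \eqref{eq:Tb} are already
used in \cite{peng18,pns}. Our proof of Theorem~\ref{th:small} differs from
the one in \cite{pns} only in how the average is taken. The counting in
Lemma~\ref{le:main} is an application of the standard first moment method. The
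claim in the proof of Theorem~\ref{th:all} is a bound of the type given by
Wald's identity \cite{wald}, and we prove it directly.

\section{Storage Allocation for Small Files}
\label{sec:small}

\subsection{Quasi-uniform Allocations}
\begin{theorem}
\label{th:small}
For small files and either access model,
$\mu_s(\alpha)<\mu_s(1)=\mu m\rho_0$ for every feasible $\alpha\ge2$.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:Tb}, $R_\alpha(\varphi)\le\mu\varphi/\alpha$ for all $\varphi$.
This is an equality if $\alpha=1$, and it is strict if $\alpha\ge2$ and
$\varphi>0$. By \eqref{eq:mean}, the right-hand side has mean $\mu m\rho_0>0$
for every $\alpha$.
\end{IEEEproof}

\subsection{Arbitrary Allocations}
The reason behind Theorem~\ref{th:small} is that nodes holding $S$ blocks
cannot deliver blocks at a mean rate above $\mu S$. This does not require the
nodes to hold equal amounts.

\begin{theorem}
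\label{th:all}
For small files and either access model, every allocation has service rate at
most $\mu m\rho_0$. Minimal spreading attains this value.
\end{theorem}
\begin{IEEEproof}
Fix $S>0$. We claim that, for every real $x$, any $n$ nodes holding at most
$S$ blocks in total need a mean time of at least $x/(\mu S)$ to deliver $x$ or
more blocks. This is trivial if $x\le0$, and the time is infinite if $x>0$ and
$n=0$. Otherwise, the first delivery takes a mean time of $1/(n\mu)$ and is
equally likely to come from each node. By memorylessness and induction on $n$,
the mean total time is at least
\[
\frac{1}{n\mu}+\frac1n\sum_{i=1}^n\frac{x-s_i}{\mu S}\ \ge\ \frac{x}{\mu S}.
\]
Taking $x=k$, we see that the set $\A$ contributes a rate of at most
$(\mu/k)\sum_{i\in\A}s_i$, whose mean is $\mu m\rho_0$. Under minimal
spreading, the first of the $\varphi$ accessed replicas ends the download. The
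rate is then $\mu\varphi$, which equals the bound.
\end{IEEEproof}

\begin{remark}
When all nodes are accessed, Theorem~\ref{th:all} says that replication
minimizes the expected recovery delay, and the proof allows real $s_i\ge0$.
Leong, Dimakis, and Ho \cite{leong11} proved this among symmetric allocations
for an integer budget $m$. They conjectured that, for any budget, some
symmetric allocation is optimal among all allocations. Theorem~\ref{th:all}
gives the integer-budget case of that conjecture.
\end{remark}

\section{Storage Allocation for Large Files}
\label{sec:large}

\subsection{Bounds on the Service Rate}
\begin{lemma}
\label{le:main}
For each access model, each service model, and each feasible $\alpha\ge1$,
\begin{equation}
\frac{\pi_\alpha}{T_\alpha(m\alpha)}\ \le\ \mu_s(\alpha)\ \le\
\binom{m\alpha}{\alpha}\frac{\pi_\alpha}{T_\alpha(\alpha)}.
\label{eq:main}
\end{equation}
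\end{lemma}
\begin{IEEEproof}
Fix a set $B$ of $\alpha-1$ nonempty nodes. Let $Z$ count the recovery sets
inside $\A$, and let $Z_B$ count those among them that contain $B$. There are
$\binom{m\alpha}{\alpha}$ recovery sets, and $M$ of them contain $B$. Hence
$\E[Z]=\binom{m\alpha}{\alpha}\pi_\alpha$ and $\E[Z_B]=M\pi_\alpha$, and it
suffices to show that
\begin{equation}
\frac{Z_B}{M\,T_\alpha(m\alpha)}\le R_\alpha(\varphi)\le
\frac{Z}{T_\alpha(\alpha)}.
\label{eq:point}
\end{equation}
If $\varphi<\alpha$, all three terms vanish. Otherwise, put
$y=\varphi-\alpha+1$, so that $1\le y\le M$. Any $\alpha-1$ accessed nonempty
nodes lie in exactly $y$ accessed recovery sets, and thus
\[
Z_B\le y\le Z.
\]
By \eqref{eq:T}, $yT_\alpha(\varphi)=ay+b\sum_{j=0}^{\alpha-1}y/(y+j)$. Every
term is nondecreasing in $y$, and thus
\[
M\,T_\alpha(m\alpha)\ge yT_\alpha(\varphi)\ge T_\alpha(\alpha).
\]
Dividing the first chain by the second gives \eqref{eq:point}.
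\end{IEEEproof}

\subsection{Optimality and Non-optimality Conditions}
By \eqref{eq:rho}, for both access models, the conditions in the two columns
of Table~\ref{tab:main} read $\rho_1^{\alpha-1}\le u_\alpha$ and
$\rho_{\alpha-1}^{\alpha-1}\ge v_\alpha$, respectively. The next two theorems
therefore prove all eight conditions. Since the $\rho_i$ are nonincreasing, we
have
\[
\rho_{\alpha-1}^{\alpha-1}\le\pi_\alpha/\pi_1\le\rho_1^{\alpha-1}.
\]

\begin{theorem}[optimality condition]
\label{th:opt}
Consider either access model and either large file model. If $\alpha\ge2$ is
feasible and $\rho_1^{\alpha-1}\le u_\alpha$, then $\mu_s(\alpha)<\mu_s(1)$.
\end{theorem}
\begin{IEEEproof}
Divide the upper bound in \eqref{eq:main} for $\mu_s(\alpha)$ by the lower
bound for $\mu_s(1)$. Since
$\binom{m\alpha}{\alpha}=m\binom{m\alpha-1}{\alpha-1}$, we get
\[
\frac{\mu_s(\alpha)}{\mu_s(1)}\le\rho_1^{\alpha-1}
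\binom{m\alpha-1}{\alpha-1}\frac{m\,T_1(m)}{T_\alpha(\alpha)}.
\]
By \eqref{eq:Tb}, the last fraction is less than $\alpha$ for scaled service
and less than $(\delta m+1)/(\delta/\alpha+1)$ for shifted service. In both
cases, the right-hand side is less than $\rho_1^{\alpha-1}/u_\alpha\le1$.
\end{IEEEproof}

\begin{theorem}[non-optimality condition]
\label{th:nonopt}
Consider either access model and either large file model. If $\alpha\ge2$ is
feasible and $\rho_{\alpha-1}^{\alpha-1}\ge v_\alpha$, then
$\mu_s(\alpha)>\mu_s(1)$.
\end{theorem}
\begin{IEEEproof}
Exchanging the roles of the two bounds in \eqref{eq:main} gives
\[
\frac{\mu_s(\alpha)}{\mu_s(1)}\ge\frac{\rho_{\alpha-1}^{\alpha-1}}{m}\cdot
\frac{T_1(1)}{T_\alpha(m\alpha)}.
\]
By \eqref{eq:Tb}, the last fraction exceeds $M$ for scaled service and exceeds
$(\delta+1)/(\delta/\alpha+\alpha/M)$ for shifted service. In both cases, the
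right-hand side exceeds $\rho_{\alpha-1}^{\alpha-1}/v_\alpha\ge1$.
\end{IEEEproof}

Together with Theorem~\ref{th:small}, this completes the proof of the main
result of \cite{pns}.

\subsection{Closed-form Conditions for Scaled Exponential Service}
For scaled service, no search over $\alpha$ is needed. Note that $m\rho_0$ is
the mean amount of accessed data, measured in files.

\begin{theorem}
\label{th:closed}
Consider either access model with scaled exponential service, and let
$\alpha\ge2$ be feasible.
\begin{enumerate}
\item If $\rho_1\le1/(4m-2)$, then $\mu_s(\alpha)<\mu_s(1)$.
\item If $m\rho_0\ge1$, then $\mu_s(\alpha)>\mu_s(1)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) The $\alpha-1$ numbers $m\alpha-1,\dots,m\alpha-\alpha+1$ have average
$\alpha(m-\frac12)$. The inequality of arithmetic and geometric means gives
\[
\frac1{u_\alpha}\le c_\alpha\bigl(m-\tfrac12\bigr)^{\alpha-1},
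\qquad c_\alpha=\frac{\alpha^\alpha}{(\alpha-1)!}.
\]
Here $c_1=1$ and $c_{j+1}/c_j=(1+1/j)^{j+1}\le4$ for $j\ge1$. Thus
$1/u_\alpha\le(4m-2)^{\alpha-1}$, and Theorem~\ref{th:opt} applies.

2) By \eqref{eq:Tb}, $R_\alpha(\varphi)>\mu(\varphi-\alpha+1)$ on the event
$\varphi\ge\alpha$, which has positive probability. Off this event,
$R_\alpha(\varphi)=0\ge\mu(\varphi-\alpha+1)$. Also,
$R_1(\varphi)=\mu\varphi$. Taking means with \eqref{eq:mean}, we obtain
\begin{align*}
\mu_s(\alpha)-\mu_s(1)&>\mu(m\alpha\rho_0-\alpha+1)-\mu m\rho_0\\
&=\mu(\alpha-1)(m\rho_0-1),
\end{align*}
which is nonnegative.
\end{IEEEproof}

\begin{remark}
Suppose that $\alpha=2$ is feasible. Since $u_2=1/(4m-2)$, the hypothesis of
part~1 is equivalent to the optimality condition of Table~\ref{tab:main} for
scaled service. The non-optimality condition of the table implies the
hypothesis of part~2. Indeed, for $m=1$ both say that $\rho_0=1$. For $m\ge2$,
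the table requires $\rho_0>1/2$, because
$v_\alpha>1/\alpha\ge2^{1-\alpha}$, whereas part~2 requires only
$\rho_0\ge1/m$.
\end{remark}

\paragraph*{Numerical Example}
Take $m=2$ and $N=40$ with scaled service. Under probabilistic access,
\cite{pns} finds minimal spreading non-optimal for $p\le0.33$, and
Theorem~\ref{th:closed} extends this to $p\le0.5$. Under fixed-size access,
the range $r>27$ reported there extends to $r\ge20$. Throughout the extended
ranges, every feasible $\alpha\ge2$ is better than $\alpha=1$.

\section{Conclusions and Future Directions}
\label{sec:con}
The small file theorem and the eight large file conditions of \cite{pns} can
be proved without the distribution of $\varphi$. The former needs the mean
number of accessed nonempty nodes, and the latter need two mean counts of
accessed recovery sets. We leave two questions open.

\subsubsection{Exact thresholds}
The large file conditions are only sufficient. For scaled service and
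probabilistic access, Theorem~\ref{th:closed} does not decide the range
$1/(4m-2)<1-p<1/m$. We also do not address the conjecture in \cite{pns} that
the best $\alpha$ grows as access improves.

\subsubsection{Arbitrary allocations of large files}
By Theorem~\ref{th:all}, nothing is lost for small files by considering only
quasi-uniform allocations. We do not know when the same is true for service
times that depend on the amount stored.

\begin{thebibliography}{9}

\bibitem{sardari}
M.~Sardari, R.~Restrepo, F.~Fekri, and E.~Soljanin, ``Memory allocation in
distributed storage networks,'' in \emph{Proc.\ IEEE Int.\ Symp.\ Inf.\ Theory
(ISIT)}, 2010, pp.~1958--1962.

\bibitem{leong12}
D.~Leong, A.~G. Dimakis, and T.~Ho, ``Distributed storage allocations,''
\emph{IEEE Trans.\ Inf.\ Theory}, vol.~58, no.~7, pp.~4733--4752, 2012.

\bibitem{leong11}
D.~Leong, A.~G. Dimakis, and T.~Ho, ``Distributed storage allocations for
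optimal delay,'' in \emph{Proc.\ IEEE Int.\ Symp.\ Inf.\ Theory (ISIT)}, 2011,
pp.~1447--1451, arXiv:1106.2581.

\bibitem{noori}
M.~Noori, E.~Soljanin, and M.~Ardakani, ``On storage allocation for maximum
service rate in distributed storage systems,'' in \emph{Proc.\ IEEE Int.\
Symp.\ Inf.\ Theory (ISIT)}, 2016, pp.~240--244, arXiv:1605.03547.

\bibitem{peng18}
P.~Peng and E.~Soljanin, ``On distributed storage allocations of large files
for maximum service rate,'' in \emph{Proc.\ 56th Allerton Conf.\ Commun.,
Control, and Comput.}, 2018, pp.~784--791, arXiv:1808.07545.

\bibitem{pns}
P.~Peng, M.~Noori, and E.~Soljanin, ``Distributed storage allocations for
optimal service rates,'' \emph{IEEE Trans.\ Commun.}, 2021, arXiv:2102.04322.

\bibitem{wald}
A.~Wald, ``On cumulative sums of random variables,'' \emph{Ann.\ Math.\
Statist.}, vol.~15, no.~3, pp.~283--296, 1944.

\end{thebibliography}
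\end{document}
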